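# Optimal Cholesky Regression and the Price of Incoherence in Irregular Longitudinal Studies

Claude

*Autonomous unpublished manuscript*

**Summary.** Cholesky regression gives every subject a positive definite covariance matrix, but under irregular visits these matrices need not come from any single process. We determine the cost of this incoherence for a Gaussian process observed with measurement error at times independent of the process. All results concern best-fitting models in Kullback–Leibler divergence. If the visit times form a Markov chain, and each generalized autoregressive parameter may depend arbitrarily on all the visits that it spans, the optimum is a moving average whose coefficients depend on two times only. For Poisson visits of rate $\lambda$ we solve both this model and the usual bivariate autoregression. Over processes that are Hölder of order $H\le1$ in mean square, the worst-case divergence per subject has exact order $\lambda^{1/(1+2H)}$ for the autoregression and $1+\lambda^{(1-2H)/(1+2H)}$ for the moving average. Letting the moving average use the visit number removes the constant term. We then consider a constant mean and a process containing a random intercept, as first the number of subjects and then $\lambda$ tend to infinity. Generalized least squares with the best autoregression degenerates to weighted working independence, and its model-based intervals have coverage tending to zero. With the numbered moving average, capped subject weights and $H>1/2$, it becomes efficient and has correct coverage.

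**Keywords:** Coherence; Irregular visits; Kullback–Leibler projection; Modified Cholesky decomposition; Moving average model; Working independence.

## 1 Introduction

Covariance modelling for longitudinal data aims to describe the dependence within subjects and to improve inference about the mean. Pourahmadi (1999) made it an unconstrained regression problem through the modified Cholesky decomposition. Pan and MacKenzie (2003), Ye and Pan (2006) and Leng, *et al.* (2010) applied this idea to unbalanced data. Pan, Ye and Li (2009) gave its nonparametric form, in which the coefficient of an observation at time $s$ in the prediction of one at time $t$ is an arbitrary smooth function $g(t,s)$. Zhang and Leng (2012) modelled the inverse factor, whose entries are moving average coefficients. On a common schedule, the two nonparametric forms describe the same matrices.

On irregular schedules there is a basic difficulty. The true coefficient of an observation depends on which other observations are present, whereas $g(t,s)$ does not. Huang, *et al.* (2012) drew attention to this coherence problem and proposed treating the data as incomplete observations on a common grid. One can also smooth the covariance function directly (Yao, *et al.*, 2005), which gives up the unconstrained parameterization, or assume a Markov latent process (Naepels and Panaretos, 2026; Aue, *et al.*, 2026). To our knowledge, it has not been determined how large the error of Cholesky regression is, how far it can be reduced, or whether the fitted covariance still helps in estimating the mean.

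This paper answers these questions for a Gaussian process observed with error at independent visit times. For Markov visit schedules, we show that a very large class of Cholesky regressions always has its optimum in the moving average form. For Poisson visits, we find the exact worst-case order of the error of each form. Within this class, with the visit number available, the worst-case error vanishes as visits become frequent if and only if the Hölder exponent exceeds $1/2$. We also show that, for a constant mean in the presence of a random intercept, the best fit of the form $g(t,s)$ eventually achieves no more than weighted working independence. This differs from the phenomenon of Lin and Carroll (2000), since it occurs for a parametric mean with no kernel localization.

Several ingredients come from filtering theory. Nahi (1969) and Leneman (1966) showed that random sampling acts as additional noise for a linear filter that ignores the schedule. Filters whose gain depends on the current state of a Markov chain are treated by Costa, *et al.* (2005), and Theorem 1 is a counterpart of their optimality theory that needs no state-space model. The Riccati equation in Appendix B has finite-dimensional versions in Sinopoli, *et al.* (2004) and Tanwani and Yufereva (2020), and a related equation is used as an approximation by Sollich and Halees (2002). Our contribution is the resulting theory of Cholesky regression: its optimal form, the divergence bounds and matching lower bounds, and the consequences for the mean.

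Section 2 defines the models and Section 3 finds their best-fitting members. Section 4 gives the rates and the results on the mean. Two examples follow in Section 5 and a discussion in Section 6. Proofs are in the Appendices.

## 2 Cholesky models for irregular longitudinal data

Subjects are independent and identically distributed, so we omit the subject index. A subject is seen at random times $t_1<\cdots<t_m$ in $[0,1]$, which we call the schedule, and

$$y_j=\mu(t_j)+r_j,\qquad r_j=Z(t_j)+\epsilon_j. \tag{2.1}$$

The following condition is assumed throughout.

(i) *$Z$ is a measurable centred Gaussian process with continuous covariance $K$. The $\epsilon_j$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. The process, the errors and the schedule are independent, and $0<Em<\infty$.*

Write $v(t)=K(t,t)+\sigma^2$ and $\bar v=\max_t v(t)$. Let $\Sigma$ be the covariance matrix of $r=(r_1,\ldots,r_m)'$ given the schedule.

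A working model assigns to each schedule generalized autoregressive parameters $\phi_{jk}$, $k<j$, and innovation variances $d_j>0$. Its residuals are $e_j=r_j-\sum_{k<j}\phi_{jk}r_k$, or $e=Tr$, and its precision matrix is $W=T'\mathrm{diag}(d_j^{-1})T$. The values obtained from $\Sigma$ itself are denoted by $\phi^\circ_{jk}$ and $d_j^\circ$. The mean Kullback–Leibler divergence $\mathcal D$ per subject is given by

$$2\mathcal D=E\{\mathrm{tr}(W\Sigma)-m-\log|W\Sigma|\}=E\sum_{j=1}^m\left\{\log\frac{d_j}{d_j^\circ}+\frac{e_j^2}{d_j}-1\right\}. \tag{2.2}$$

The minimizer of $\mathcal D$ is the target of likelihood fitting (White, 1982), and we call it the best member of a class.

We compare three classes, in which all functions are measurable and otherwise unrestricted. The autoregressive class $\mathcal A$ of Pan, Ye and Li (2009) is

$$\phi_{jk}=g(t_j,t_k),\qquad d_j=d(t_j). \tag{2.3}$$

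The moving average class $\mathcal M$ is

$$r_j=e_j+\sum_{k<j}l(t_j,t_k)e_k,\qquad d_j=d(t_j). \tag{2.4}$$

For the third class, attach to visit $j$ a state $\zeta_j$. This is a Euclidean vector that is computed from $(t_1,\ldots,t_j)$ and includes $t_j$. The main choices are $\zeta_j=t_j$ and $\zeta_j=(j,t_j)$. The class $\mathcal F_\zeta$ is

$$\phi_{jk}=f_{j-k}(\zeta_k,\zeta_{k+1},\ldots,\zeta_j),\qquad d_j=d(\zeta_j). \tag{2.5}$$

It contains $\mathcal A$, and solving (2.4) recursively shows that it contains $\mathcal M$. It also contains models in the lag index $j-k$, the subdiagonal models of Wu and Pourahmadi (2003) with time as argument, and models that weight each observation by the gap following it.

## 3 Best-fitting covariance structures

### 3.1 Markov visit schedules

Let $\Lambda(B)=E\sum_jI(\zeta_j\in B)$. For variables $X_j$ attached to the visits, define their mean $E_z(X)$ at a visit in state $z$ by

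$$E\sum_jI(\zeta_j\in B)X_j=\int_BE_z(X)\,\Lambda(dz).$$

We require the following condition.

(ii) *There is a sub-probability kernel $Q$, not depending on $j$, such that given $m\ge j$ and $\zeta_1,\ldots,\zeta_j$, the next visit occurs and has state in $dz$ with probability $Q(\zeta_j,dz)$.*

With $\zeta_j=t_j$, this covers Poisson visits, renewal visits and planned visits that are missed independently. With $\zeta_j=(j,t_j)$, it also covers an ordered sample of $m$ independent times from a density, where $m$ is fixed or independently random.

**Theorem 1.** *Under (i) and (ii), $\mathcal F_\zeta$ has a best member, unique up to a null set of schedules. It is the moving average*

$$r_j=e_j+\sum_{k<j}l(t_j,\zeta_k)e_k,\qquad l(t,z)=\frac{E_z\{Z(t)e\}}{d(z)},\qquad d(z)=E_z(e^2). \tag{3.1}$$

*The residuals $\tilde e$ of any other member satisfy $E_z(\tilde e^2)\ge d(z)$ for $\Lambda$-almost every $z$. In particular, when $\zeta_j=t_j$, the best member of $\mathcal F_\zeta$ lies in $\mathcal M$.*

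The proof is in Appendix A.

Thus a single bivariate function does as well as the whole collection of functions in (2.5), provided that it is placed in the inverse factor. Including the visit number gives a further invariance.

**Corollary 1.** *Suppose that (i) holds, that given $m$ the times are an ordered sample from a fixed density, and that $\zeta_j=(j,t_j)$. Then one pair $(l,d)$ is best for every distribution of $m$.*

### 3.2 Poisson visits

From now on we assume the following.

(iii) *The schedule is a Poisson process of rate $\lambda$ on $[0,1]$.*

A continuous positive intensity reduces to this case by a change of time. For a positive function $w$, define

$$p_w(t)=\min_f\left[E\left\{Z(t)-\lambda\int_0^tf(s)Z(s)\,ds\right\}^2+\lambda\int_0^tf(s)^2w(s)\,ds\right].$$

This is the error in filtering $Z(t)$ from a continuous record with white noise of intensity $w/\lambda$. Let $\kappa_1,\kappa_2,\ldots$ be the eigenvalues of $K$ on $L^2[0,1]$, and put $\mathcal L(x)=\sum_i\log(1+x\kappa_i)$. Write $\mathcal D_A$ and $\mathcal D_M$ for the least divergences over $\mathcal A$ and $\mathcal M$.

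**Theorem 2.** *Assume (i) and (iii).*

*(a) The best member of $\mathcal A$ has innovation variance $d_A=\sigma^2+p_v$, and $g$ is the solution of*

$$v(s)g(t,s)+\lambda\int_0^tg(t,u)K(u,s)\,du=K(t,s),\qquad s<t. \tag{3.2}$$

*(b) The best member of $\mathcal M$ has as innovation variance the unique solution of $d_M=\sigma^2+p_{d_M}$. For $s<t$,*

$$\begin{aligned}K(t,s)&=l(t,s)d_M(s)+\lambda\int_0^sl(t,u)l(s,u)d_M(u)\,du,\\ v(t)&=d_M(t)+\lambda\int_0^tl(t,u)^2d_M(u)\,du.\end{aligned} \tag{3.3}$$

*(c) Unless $K\equiv0$, we have $0<\mathcal D_M<\mathcal D_A$. With $p=p_{d_M}\le p_v$,*

$$2\mathcal D_M\le\lambda\int_0^1\left\{\log\left(1+\frac p{\sigma^2}\right)-\frac p{\sigma^2+p}\right\}dt\le\frac\lambda{2\sigma^4}\int_0^1p^2\,dt. \tag{3.4}$$

*(d) If $v$ is constant, then*

$$\left|2\mathcal D_A-\left\{\frac v{\sigma^2}\mathcal L\left(\frac\lambda v\right)-\mathcal L\left(\frac\lambda{\sigma^2}\right)\right\}\right|\le\frac\lambda{\sigma^4}\int_0^1p_v^2\,dt. \tag{3.5}$$

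The proof is in Appendix B.

The autoregression behaves as though the measurement error variance were the whole marginal variance $v$. The moving average behaves as though it were only the innovation variance. The reason is that an extra visit adds a multiple of $r_k$ to the first predictor, but only a multiple of $e_k$ to the second. By (3.3), the best moving average determines $K$ and $\sigma^2$ exactly, although the model is misspecified.

## 4 Asymptotic properties

### 4.1 The price of incoherence

Fix $L>0$ and $0<H\le1$. Let $\mathcal K_H$ consist of the covariances satisfying

$$K(t,t)\le L^2,\qquad E\{Z(t)-Z(s)\}^2\le L^2|t-s|^{2H}.$$

Fix also an integer $\nu\ge0$ and take $\zeta_j=(j,t_j,t_{j-1},\ldots,t_{j-\nu})$, with $t_i=0$ for $i\le0$. We call the best member of this $\mathcal F_\zeta$ the *numbered moving average*, and denote its divergence by $\mathcal D_N$.

Finally, let

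$$\kappa_*=\inf\left\{\mathrm{var}\sum_ic_iZ(s_i):\ \sum_ic_i=1\right\},$$

where the infimum is over finite combinations. Equivalently, $\kappa_*$ is the largest constant for which $K-\kappa_*$ is a covariance. So $\kappa_*>0$ means that the process contains an independent random intercept.

**Theorem 3.** *Assume (i) and (iii). As $\lambda\to\infty$ with $H,L,\sigma,\nu$ fixed,*

$$\sup_{\mathcal K_H}\mathcal D_A\asymp\lambda^{\frac1{1+2H}},\qquad \sup_{\mathcal K_H}\mathcal D_M\asymp1+\lambda^{\frac{1-2H}{1+2H}},\qquad \sup_{\mathcal K_H}\mathcal D_N\asymp\lambda^{\frac{1-2H}{1+2H}}. \tag{4.1}$$

*Moreover, for every continuous $K$ and every $\lambda$,*

$$\mathcal D_A\ge\frac{\kappa_*}{4\bar v}\max\left[\log(1+\lambda),\ \tfrac14\#\{i:\kappa_i\ge4\bar v/\lambda\}\right]-\frac12. \tag{4.2}$$

The proof is in Appendix C.

The divergence refers to a subject's entire record of about $\lambda$ observations. For the autoregression it tends to infinity whenever there is a random intercept, however smooth the process. For the moving average it remains bounded when $H\ge1/2$. For the numbered moving average it tends to zero uniformly over $\mathcal K_H$ exactly when $H>1/2$. No fixed number $\nu$ of earlier visit times improves the rate.

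### 4.2 Estimation of the mean

Suppose that the mean is a constant $\mu$ and that there are $n$ subjects. For a given working model, put $V=1'W1$, $U=1'Wr$ and $A=EV$. Consider

$$\hat\mu=\frac{\sum_{i=1}^n\omega_i1'W_iy_i}{\sum_{i=1}^n\omega_iV_i},$$

with model-based variance $(\sum_i\omega_iV_i)^{-1}$. Ordinary generalized least squares has $\omega_i=1$. The *capped* version has $\omega_i=\min(1,2A/V_i)$, which limits a subject's weight to twice the mean weight.

In the cases below, the central limit theorem gives, for fixed $\lambda$ and $n\to\infty$,

$$n^{1/2}(\hat\mu-\mu)\to\mathcal N(0,s_\lambda^2),\qquad s_\lambda^2=\frac{E(\omega^2U^2)}{\{E(\omega V)\}^2}.$$

Since $E(U^2\mid\text{schedule})\ge\kappa_*V^2$, we always have $s_\lambda^2\ge\kappa_*$. This bound is the variance of the best linear unbiased estimator from a complete noiseless curve. Let $\pi_\lambda$ be the limiting coverage, as $n\to\infty$, of the model-based Wald interval with a fixed nominal level.

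**Theorem 4.** *Assume (i) and (iii), fix $K$ with $\kappa_*>0$, and let $\lambda\to\infty$.*

*(a) For the best member of $\mathcal A$, we have $A\to\infty$, and there are deterministic functions $\gamma_\lambda\ge0$ such that*

$$E\left\{U-\sum_j\gamma_\lambda(t_j)r_j\right\}^2=O(A),\qquad\text{whereas}\qquad EU^2\ge\kappa_*A^2. \tag{4.3}$$

*For both the ordinary and the capped estimator,*

$$s_\lambda^2-\mathrm{var}\left(\frac{\int\gamma_\lambda Z}{\int\gamma_\lambda}\right)\to0\qquad\text{and}\qquad\pi_\lambda\to0.$$

*(b) If also $K\in\mathcal K_H$ with $H>1/2$, then for the capped estimator based on the numbered moving average, $s_\lambda^2\to\kappa_*$ and $\pi_\lambda$ tends to the nominal level.*

The proof is in Appendix D.

By (4.3), the autoregressive estimating function is asymptotically that of a diagonal working covariance. The resulting loss can be arbitrarily large. Take $Z(t)=\xi_0+R(1+t)\xi_1$ with independent standard normal $\xi_0,\xi_1$. Then $2Z(0)-Z(1)=\xi_0$, so $\kappa_*=1$, while every average of $Z$ with nonnegative weights has variance at least $1+R^2$.

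## 5 Examples

### 5.1 Compound symmetry

Let $K\equiv\kappa>0$. Theorem 2 gives

$$g(t,s)=\frac\kappa{v+\kappa\lambda t},\qquad p_v(t)=\frac{\kappa v}{v+\kappa\lambda t},\qquad\sigma^2\left\{\frac1{p(t)}-\frac1\kappa\right\}+\log\frac\kappa{p(t)}=\lambda t.$$

Although the process is stationary, $g$ is not a function of the lag. It also depends on $\lambda$, so groups with equal covariances and unequal visit rates have different fitted functions. By (3.5), $2\mathcal D_A=(\kappa/\sigma^2)\log\lambda+O(1)$. The numbered moving average is exact here. Table 1 shows that the differences are already substantial with few visits.

*Table 1: Mean squared prediction error in excess of $\sigma^2$, for $\kappa=1$ and $\sigma^2=0.1$.*

| Expected number of earlier visits | 2 | 5 | 10 |
|---|---|---|---|
| Best autoregression | 0.355 | 0.180 | 0.099 |
| Best moving average | 0.201 | 0.048 | 0.017 |
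| True covariance | 0.182 | 0.031 | 0.011 |

### 5.2 AR(1) with measurement error

Let $K(s,t)=\kappa e^{-a|t-s|}$, so that $H=1/2$. The eigenvalues satisfy $\kappa_i\sim2a\kappa/(\pi i)^2$, and hence $\mathcal L(x)\sim(2a\kappa x)^{1/2}$. The right side of (3.5) is bounded, by (C.1) below. Therefore

$$2\mathcal D_A\sim\frac{\sqrt v-\sigma}{\sigma^2}(2a\kappa\lambda)^{1/2},\qquad\mathcal D_M=O(1).$$

## 6 Discussion

For irregular data of the form (2.1), the choice between the two Cholesky factors matters. With Markov visits the moving average form is optimal throughout the class (2.5). With frequent Poisson visits and $H>1/2$, its numbered version is unconstrained and asymptotically coherent.

Our results describe the targets of likelihood fitting and do not include the error of estimating $l$ and $d$. Theorem 4(a) concerns the unrestricted fit, and a deliberately restricted $g$ may behave differently. Sandwich standard errors would repair its coverage but not its efficiency. We have not treated outcome-dependent visits, the case $\sigma=0$, or parameterizations outside (2.5), such as that of Zhang, *et al.* (2015).

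## Appendix A. *Proof of Theorem 1 and Corollary 1*

By Mercer's theorem, $K(s,t)=\langle\psi_s,\psi_t\rangle$ for a continuous map $t\mapsto\psi_t\in\ell^2$. We may take $Z(t)=\xi(\psi_t)$, where $\xi(u)=\sum_iu_i\xi_i$ and the $\xi_i$ are independent standard normal variables.

*Existence and uniqueness.* Consider the Hilbert space of arrays $X=(X_1,\ldots,X_m)$ with $\|X\|^2=E\sum_jX_j^2<\infty$. Let $\mathcal H^-$ consist of its elements of the form

$$X_j=\sum_{k<j}f_{j-k}(\zeta_k,\ldots,\zeta_j)r_k,$$

and define $\mathcal H^+$ in the same way with $k\le j$. Since $\Sigma\ge\sigma^2I$,

$$\|X\|^2\ge\sigma^2E\sum_{j,k}f_{j-k}(\zeta_k,\ldots,\zeta_j)^2. \tag{A.1}$$

Thus the coefficient functions of a Cauchy sequence converge in mean square, and almost surely along a subsequence. Both spaces are therefore closed. Let $\Pi^-$ and $\Pi^+$ be the orthogonal projections onto them. Multiplication by $I(\zeta_j\in B)$ is self-adjoint and preserves both spaces, so it commutes with both projections.

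Put $e=r-\Pi^-r$ and $d(z)=E_z(e^2)$. Then $E_z(eX)=0$ almost everywhere, for each $X\in\mathcal H^-$. Let $\tilde e$ be the residuals of another member of $\mathcal F_\zeta$. The restriction of $\tilde e-e$ to states at which $E_z(\tilde e^2)$ is below a given constant lies in $\mathcal H^-$. Hence

$$E_z(\tilde e^2)=d(z)+E_z\{(\tilde e-e)^2\}$$

almost everywhere that the left side is finite. Taking $\tilde e=r$ gives $d\le v$, and the independence of $\epsilon_j$ gives $d\ge\sigma^2$. The function $d\mapsto\log d+x/d$ has its unique minimum at $d=x$, and the minimum increases with $x$. By (2.2) and (A.1), $(e,d)$ defines the unique best member.

*Adding an observation.* If $X\in\mathcal H^+$ has leading coefficient $f_0$, then $f_0\in L^2(\Lambda)$ by (A.1), and the array $X_j-f_0(\zeta_j)e_j$ belongs to $\mathcal H^-$. So $\mathcal H^+$ is the orthogonal sum of $\mathcal H^-$ and $\{f(\zeta_j)e_j:f\in L^2(\Lambda)\}$. Regarding $Z(t)$, for fixed $t$, as a constant array, we obtain

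$$\{\Pi^+Z(t)\}_j=\{\Pi^-Z(t)\}_j+l(t,\zeta_j)e_j, \tag{A.2}$$

with $l$ as in (3.1). Here $l(t,z)=\langle\psi_t,\beta(z)\rangle$, where $\beta_i(z)=E_z(\xi_ie)/d(z)$. Bessel's inequality gives $\|\beta(z)\|\le1/\sigma$, so $l$ is continuous in $t$.

*Moving to the next visit.* Put $Y_1=0$ and $Y_{j+1}=\{\Pi^+Z(t)\}_j$ for $j<m$. Then $Y\in\mathcal H^-$. For $X\in\mathcal H^-$, let $\bar X_j$ be the conditional mean of $X_{j+1}I(j<m)$ given $Z$, the errors and the first $j$ visits. By (ii),

$$\bar X_j=\sum_{k\le j}r_k\int f_{j+1-k}(\zeta_k,\ldots,\zeta_j,z)\,Q(\zeta_j,dz).$$

Also $\|\bar X\|\le\|X\|$, so $\bar X\in\mathcal H^+$. Since $X_1=0$,

$$\langle Z(t)-Y,X\rangle=\langle Z(t)-\Pi^+Z(t),\bar X\rangle=0.$$

Thus $Y=\Pi^-Z(t)$. Iterating (A.2) gives

$$\{\Pi^-Z(t)\}_j=\sum_{k<j}l(t,\zeta_k)e_k.$$

Because $\Pi^-$ commutes with indicators of states, this remains true when $t$ is replaced by $t_j$ rounded to a finite grid. Refine the grid, using the mean-square continuity of $Z$ and the continuity of $l$. As the array $(\epsilon_j)$ is orthogonal to $\mathcal H^-$, we obtain $(\Pi^-r)_j=\sum_{k<j}l(t_j,\zeta_k)e_k$, which is (3.1).

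*Corollary 1.* Given $\zeta_j=(j,t)$, the earlier times are $j-1$ ordered draws from the density restricted to $[0,t]$, whatever the law of $m$. So $E_z(\tilde e^2)$ does not depend on that law. The solution for Poisson $m$ minimizes it almost everywhere, and the corresponding $\Lambda$ dominates that of any other law of $m$. ∎

## Appendix B. *Proof of Theorem 2*

We use the Mecke formula (Last and Penrose, 2017, Chapter 4). The mean of a sum over Poisson visits is $\lambda$ times the integral over $t$ of the mean summand with a visit added at $t$. The analogous formula for pairs has the factor $\lambda^2$.

For measurable $w$ with $\sigma^2\le w\le\bar v$, define the operator

$$P_t^w=\left\{I+\lambda\int_0^t\frac{\psi_s\otimes\psi_s}{w(s)}\,ds\right\}^{-1}.$$

For $u\in\ell^2$,

$$\langle u,P_t^wu\rangle=\min_f\left\{\Big\|u-\lambda\int_0^tf(s)\psi_s\,ds\Big\|^2+\lambda\int_0^tf^2w\right\}. \tag{B.1}$$

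Indeed, the criterion is strictly convex, and $f(s)=\langle P_t^wu,\psi_s\rangle/w(s)$ leaves the residual $P_t^wu$ and solves the normal equation. In particular $p_w(t)=\langle\psi_t,P_t^w\psi_t\rangle$. Differentiation gives

$$\frac{dP_t^w}{dt}=-\frac\lambda{w(t)}(P_t^w\psi_t)\otimes(P_t^w\psi_t),\qquad\Psi_w(t):=-\log\det P_t^w=\lambda\int_0^t\frac{p_w}w. \tag{B.2}$$

The second identity is a form of the formula of Duncan (1970).

*Part (a).* For a member of $\mathcal A$, the mean and variance of a Poisson sum give

$$E_t(e^2)=\sigma^2+\Big\|\psi_t-\lambda\int_0^tg(t,s)\psi_s\,ds\Big\|^2+\lambda\int_0^tg(t,s)^2v(s)\,ds.$$

The left side is infinite if $g(t,\cdot)\notin L^2$. By (B.1), the minimum is $\sigma^2+p_v(t)$, the normal equation is (3.2), and

$$g(t,s)=\langle\psi_t,P_t^v\psi_s\rangle/v(s). \tag{B.3}$$

*Part (b).* Apply Theorem 1 with $\zeta_j=t_j$. Put

$$\Delta_t(u)=\xi(u)-\sum_{t_j<t}\langle u,\beta(t_j)\rangle e_j,$$

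and define $P_t$ by $\langle u,P_tu\rangle=E\Delta_t(u)^2$. Since $\beta$ is bounded, all coefficients grow at most exponentially in $m$, and all moments are finite.

A visit at $t$ has residual $\Delta_t(\psi_t)+\epsilon$. Under $E_t$, this is orthogonal to the sum in the definition of $\Delta_t(u)$. Thus, for almost every $t$,

$$d_M(t)=\sigma^2+\langle\psi_t,P_t\psi_t\rangle,\qquad\beta(t)=P_t\psi_t/d_M(t).$$

A visit at $s$ changes $\Delta(u)$ by $-\langle u,\beta(s)\rangle e$. The mean change in its square is $-\langle u,P_s\psi_s\rangle^2/d_M(s)$. Summing over visits gives

$$P_t=I-\lambda\int_0^t\frac{(P_s\psi_s)\otimes(P_s\psi_s)}{d_M(s)}\,ds. \tag{B.4}$$

By (B.2) and uniqueness for locally Lipschitz differential equations, $P_t=P_t^{d_M}$. Hence $d_M=\sigma^2+p_{d_M}$. Any solution of this last equation gives a solution of (B.4) with denominator $\sigma^2+\langle\psi_s,P_s\psi_s\rangle$, and so it is unique. Finally, $l(t,s)=\langle\psi_t,P_s\psi_s\rangle/d_M(s)$, and taking inner products in (B.4) yields (3.3).

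*A determinant inequality.* Put $\mathcal I(t)=E\sum_{t_j<t}\log(d_j^\circ/\sigma^2)$. We claim that

$$\Psi_{d_M}(t)\le\mathcal I(t)\le\Psi_{\sigma^2}(t)\le\Psi_{d_M}(t)+\frac\lambda{\sigma^4}\int_0^t\langle\psi_s,P_t\psi_s\rangle p(s)\,ds. \tag{B.5}$$

The middle inequality is the usual Jensen bound, as in Seeger, *et al.* (2008). All three follow from

$$\log\det B-\log\det B_0\le\mathrm{tr}\{B_0^{-1}(B-B_0)\},$$

which holds for positive invertible operators that differ from $I$ by trace class operators.

Let $S_t=(I+\sigma^{-2}\sum_{t_j<t}\psi_{t_j}\otimes\psi_{t_j})^{-1}$, so that $\mathcal I(t)=-E\log\det S_t$. The quantity $\langle u,S_tu\rangle$ is the conditional variance of $\xi(u)$ given the schedule and the observations before $t$. Therefore $ES_t\le P_t$. Taking $B=S_t$ and $B_0=P_t$ gives the first inequality. Trace and expectation may be interchanged because the trace norm of $S_t-I$ is at most $m$.

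For the second, take $B=S_t^{-1}$ and $B_0=EB=(P_t^{\sigma^2})^{-1}$. For the third, take $B=(P_t^{\sigma^2})^{-1}$ and $B_0=P_t^{-1}$, and use $\sigma^{-2}-d_M^{-1}\le p/\sigma^4$.

*Parts (c) and (d).* By (2.2),

$$2\mathcal D_A=\lambda\int_0^1\log\frac{d_A}{\sigma^2}-\mathcal I(1),\qquad2\mathcal D_M=\lambda\int_0^1\log\frac{d_M}{\sigma^2}-\mathcal I(1). \tag{B.6}$$

Now (3.4) follows from (B.2), (B.5) and $\log(1+x)-x/(1+x)\le x^2/2$.

Using the function (B.3) as a candidate in (B.1) with $w=d_M$ gives

$$p_v(t)-p(t)\ge\lambda\int_0^tg(t,s)^2\{v(s)-d_M(s)\}\,ds\ge0.$$

Suppose that $s>0$ and $\psi_s\ne0$. By continuity, $\psi_s$ is not orthogonal to the nearby earlier $\psi_u$. So $v(s)-d_M(s)=\langle\psi_s,(I-P_s)\psi_s\rangle>0$. Also (B.3) is continuous and positive at $(s,s)$. Hence $\mathcal D_M<\mathcal D_A$. If $\mathcal D_M$ were zero, the first visit would force $d_M=v$ almost everywhere, which we have just excluded.

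For constant $v$, we have $\lambda\int p_v=v\mathcal L(\lambda/v)$ and $\Psi_{\sigma^2}(1)=\mathcal L(\lambda/\sigma^2)$. Then (3.5) follows from (B.5), (B.6), the bounds $x-x^2/2\le\log(1+x)\le x$, and $\langle\psi_s,P_1\psi_s\rangle\le p(s)\le p_v(s)$. ∎

## Appendix C. *Proof of Theorem 3*

Let $h=\lambda^{-1/(1+2H)}$, so that the rates in (4.1) are $h^{-1}$, $1+(\lambda h^2)^{-1}$ and $(\lambda h^2)^{-1}$. Positive constants $c,C$ depend only on $H,L,\sigma,\nu$.

*Upper bounds.* Let $s\le t$. In (B.1), take $u=\psi_s$, and let $\lambda f$ be the uniform density on an interval of length $\min(t,h)$ that lies in $[0,t]$ and contains $s$. Comparing also with $f=0$, and using $h^{2H}=(\lambda h)^{-1}$, we obtain

$$\langle\psi_s,P_t^w\psi_s\rangle\le\frac C{1+\lambda\min(t,h)}. \tag{C.1}$$

Since $\mathcal I(1)\ge0$, (B.6) gives $\mathcal D_A\le C/h$. Similarly (3.4) gives $\mathcal D_M\le C\{1+(\lambda h^2)^{-1}\}$. As $\mathcal D_N\le\mathcal D_M$, this also proves the upper bound for $\mathcal D_N$ when $H\le1/2$.

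For $H>1/2$, put $\tau=h^2\log\lambda$, so that $1/\lambda\le\tau\le h$ for large $\lambda$. We construct a member of $\mathcal F_\zeta$ row by row. For $t_j\le\tau$, use the Cholesky parameters of $K(0,0)11'+\sigma^2I$, which depend only on $j$. For $t_j>\tau$, use the $\phi_{jk}$ and $d_j$ of the best member of $\mathcal M$.

For matrices $\Sigma_0,\Sigma_1\ge\sigma^2I$ with difference $\Delta$, twice the sum of the two Gaussian divergences is $\mathrm{tr}(\Sigma_0^{-1}\Delta\Sigma_1^{-1}\Delta)\le\sigma^{-4}\mathrm{tr}(\Delta^2)$. On $[0,\tau]^2$ we have $|K(s,t)-K(0,0)|\le C\tau^H$. The early rows therefore contribute to (2.2) at most

$$C\lambda^2\tau^{2+2H}=Ch^2(\log\lambda)^{2+2H}\le Ch\le C(\lambda h^2)^{-1}.$$

By (B.5) and (C.1), the other rows contribute

$$\begin{aligned}\lambda\int_\tau^1\log\frac{d_M}{\sigma^2}-\mathcal I(1)+\mathcal I(\tau)&\le\frac\lambda{2\sigma^4}\int_\tau^1p^2+\frac\lambda{\sigma^4}\int_0^\tau\langle\psi_s,P_\tau\psi_s\rangle p(s)\,ds\\&\le C\left\{\frac1{\lambda h^2}+\frac{\log(1+\lambda\tau)}{\lambda\tau}\right\}\le\frac C{\lambda h^2}.\end{aligned}$$

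*Lower bounds for the moving averages.* Let $\chi$ vanish outside $(0,1)$, equal one on $[1/5,4/5]$, and interpolate linearly in between. Choose $\eta\asymp h$ with $1/\eta$ an integer. For $x\in\{0,\eta,\ldots,1-\eta\}$, put $\chi_x(t)=\chi\{(t-x)/\eta\}$, and set

$$K_\eta(s,t)=\delta\sum_x\chi_x(s)\chi_x(t),\qquad\delta=L^2\eta^{2H}/50.$$

The mean squared increments are at most $2\delta\min(1,5|t-s|/\eta)^2$. So $K_\eta$ and $K_\eta+L^2/2$ both belong to $\mathcal K_H$. Note that $\delta\lambda\eta\asymp1$ and $\lambda\eta\to\infty$.

Take $K=K_\eta$. For the numbered moving average, Jensen's inequality, the bound $d\le\bar v$ and $\Sigma\ge\sigma^2I$ give

$$2\mathcal D_N\ge\int\log\frac{d(z)}{E_z(d^\circ)}\,\Lambda(dz)\ge\frac{\sigma^2}{\bar v}E\sum_{k<j}(\phi_{jk}-\phi^\circ_{jk})^2. \tag{C.2}$$

Call a pair $k<j$ good if both times lie in $[x+2\eta/5,x+4\eta/5]$ for some grid point $x\ge\eta$, and

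$$\lambda t_k/2\le k-1\le2\lambda t_k,\qquad\nu<j-k\le\lambda\eta.$$

For two visits added in such an interval at least $\eta/5$ apart, these inequalities hold with probability tending to one uniformly, by Chebyshev's inequality. The Mecke formula shows that the expected number of good pairs is at least $c\lambda^2\eta$.

Condition on $m,t_k,\ldots,t_m$. This determines whether the pair is good, and it determines the working coefficient $\phi_{j,k+\nu}$. For a good pair the true coefficient is

$$\phi^\circ_{j,k+\nu}=\frac\delta{\sigma^2+\delta(S+j-k)},\qquad S=\sum_{i<k}\chi_x(t_i)^2.$$

Conditionally, $S$ is a sum of $k-1$ independent variables in $[0,1]$. Each has mean at most $\eta/t_k$, equals one with probability at least $\eta/(5t_k)$, and equals zero with probability at least $1/2$. Its conditional moments thus satisfy

$$\lambda\eta/20\le\mathrm{var}(S)\le ES\le2\lambda\eta.$$

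Let $S'$ be a conditionally independent copy. By the Berry–Esseen and Chebyshev inequalities, the event

$$|S-S'|\ge(\lambda\eta/20)^{1/2},\qquad\max(S,S')\le4\lambda\eta$$

has probability at least $1/3$ for large $\lambda$. On this event the two values of the true coefficient differ by at least $c\delta^2(\lambda\eta)^{1/2}$. Its conditional variance is therefore at least $c\delta^4\lambda\eta$. By (C.2),

$$\mathcal D_M\ge\mathcal D_N\ge c\lambda^3\eta^2\delta^4\asymp(\lambda h^2)^{-1}.$$

Next take $K\equiv L^2$. The true innovation variance at $t$ is $\sigma^2+L^2\sigma^2/(\sigma^2+L^2N)$, where $N$ is Poisson with mean $\lambda t$. Hence $\log E_t(d^\circ)-E_t(\log d^\circ)=F(\lambda t)$ for a strictly positive function $F$ on $(0,\infty)$ that does not depend on $\lambda$. It follows that $2\mathcal D_M\ge\int_0^1F>0$ for all $\lambda\ge1$.

*Lower bounds for the autoregression.* With $g$ given by (B.3), define $Gf(t)=\lambda\int_0^tg(t,s)f(s)\,ds$ on $L^2[0,1]$. Put $q_t=\lambda\int_0^tf(s)\psi_s/v(s)\,ds$, so that $Gf(t)=\langle\psi_t,P_t^vq_t\rangle$. By (B.2), the derivative of $\langle q_t,P_t^vq_t\rangle$ is $\lambda\{2fGf-(Gf)^2\}/v$. Integration gives the innovations identity (cf. Kailath, 1968)

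$$\lambda\int\frac{(f-Gf)^2}v=\lambda\int\frac{f^2}v-\langle q_1,P_1^vq_1\rangle.$$

For $f=f_u:=\langle u,\psi_\cdot\rangle$, we have $q_1=\{(P_1^v)^{-1}-I\}u$, and the right side equals $\langle u,(I-P_1^v)u\rangle$. Consequently

$$\|I-G\|_{\rm op}^2\le\bar v/\sigma^2,\qquad\lambda\|f_u-Gf_u\|_2^2\le\bar v\|u\|^2. \tag{C.3}$$

A unit eigenfunction of $K$ with eigenvalue $\kappa_i>0$ equals $f_u$ with $\|u\|^2=1/\kappa_i$. If $\kappa_i\ge4\bar v/\lambda$, then (C.3) gives $\|Gf_u\|_2\ge1/2$. The Hilbert–Schmidt norm therefore satisfies

$$\|G\|_{\rm HS}^2\ge\tfrac14\#\{i:\kappa_i\ge4\bar v/\lambda\}.$$

Let $a(t)=1-\sum_{t_k<t}g(t,t_k)$, so that $V=1'W1=\sum_ja(t_j)^2/d_A(t_j)$. By the Cauchy–Schwarz inequality,

$$Ea(t)^2=\{1-G1(t)\}^2+\lambda\int_0^tg(t,s)^2ds\ge\min_x\left\{(1-x)^2+\frac{x^2}{\lambda t}\right\}=\frac1{1+\lambda t}.$$

Hence

$$A=\lambda\int_0^1\frac{Ea(t)^2}{d_A(t)}\,dt\ge\frac1{\bar v}\max\{\log(1+\lambda),\|G\|_{\rm HS}^2\}. \tag{C.4}$$

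Since $\Sigma\ge\kappa_*11'$, the largest eigenvalue of $W\Sigma$ is at least $\kappa_*V$. Using $x-1-\log x\ge\max(0,x/2-1)$ in (2.2), we get $2\mathcal D_A\ge\kappa_*A/2-1$. This proves (4.2).

Finally, apply (4.2) to $K_\eta+L^2/2$. It has $\kappa_*\ge L^2/2$, and at least $1/\eta$ eigenvalues no smaller than $\delta\eta\int\chi^2$. These exceed $4\bar v/\lambda$ when $\eta$ is a sufficiently large multiple of $h$. Thus $\mathcal D_A\ge c/h$ for large $\lambda$. ∎

## Appendix D. *Proof of Theorem 4*

Here constants may depend on $K$ and $\sigma$.

*Part (a).* Write $d=d_A$, and set $g(t,s)=0$ for $s\ge t$. By (C.4), $A\to\infty$ and $\|G\|_{\rm HS}^2\le CA$. Define

$$\Gamma(s,s')=\lambda\int_0^1\frac{g(t,s)g(t,s')}{d(t)}\,dt,\qquad\gamma(s)=\gamma_\lambda(s)=\Gamma(s,s).$$

By (B.2) and (B.3), $|g|\le C$ and $0\le\gamma(s)\le C\langle\psi_s,(P_s^v-P_1^v)\psi_s\rangle\le C$.

Given $Z$, the processes

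$$\tilde N_t=\sum_{t_j\le t}1-\lambda t,\qquad\tilde R_t=\sum_{t_j\le t}r_j-\lambda\int_0^tZ$$

are martingales with variance rates $\lambda$ and $\lambda(Z^2+\sigma^2)$. Put $b(t)=Z(t)-\sum_{t_k<t}g(t,t_k)r_k$. Then $a=\bar a-\tilde a$ and $b=\bar b-\tilde b$, where

$$\bar a=1-G1,\quad\bar b=Z-GZ,\quad\tilde a(t)=\int g(t,s)\,d\tilde N_s,\quad\tilde b(t)=\int g(t,s)\,d\tilde R_s.$$

The functional $\sum c_i\psi_{s_i}\mapsto\sum c_i$ has norm $\kappa_*^{-1/2}$. So $1=f_\theta$ for some $\theta\in\ell^2$, and (C.3) gives $\lambda\int\bar a^2\le C$. It follows that

$$A=\lambda\int\frac{\bar a^2}d+\lambda\int\gamma=\lambda\int\gamma+O(1). \tag{D.1}$$

We have $U=\sum_ja(t_j)\{b(t_j)+\epsilon_j\}/d(t_j)$. The martingale isometry gives

$$E\left(U-\lambda\int\frac{ab}d\right)^2=\lambda\int\frac{E\{a^2(b^2+\sigma^2)\}}{d^2}. \tag{D.2}$$

Now $E\bar b^2+E\tilde b^2=Eb^2=p_v\le C$, and $\tilde a$ is independent of $\bar b$. The fourth cumulant formula for compensated Poisson sums gives

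$$E(\tilde a^2\tilde b^2\mid Z)\le3E(\tilde a^2)E(\tilde b^2\mid Z)+\lambda\int g(t,s)^4\{Z(s)^2+\sigma^2\}\,ds.$$

As $g$ is bounded, these facts imply $E(a^2b^2)\le CEa^2$. So (D.2) is at most $CA$.

Next write

$$\lambda\int\frac{ab}d=\lambda\int\frac{a\bar b}d-\lambda\int\frac{\bar a\tilde b}d+\lambda\int\frac{\tilde a\tilde b}d.$$

Given the schedule, the first term is a linear functional of $\xi$. By (C.3), its variance is

$$\sup_{\|u\|\le1}\left\{\lambda\int\frac{a(f_u-Gf_u)}d\right\}^2\le C\lambda\int a^2,$$

which has mean at most $CA$.

The second integral equals $\int G^*(\bar a/d)\,d\tilde R$. By (C.3), its mean square is at most $C\lambda\int\bar a^2\le C$.

The third equals $\iint\Gamma(s,s')\,d\tilde N_s\,d\tilde R_{s'}$. The diagonal contributes $\sum_j\gamma(t_j)r_j$. Each of the regions $s<s'$ and $s>s'$ contributes an iterated martingale integral, with mean square at most

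$$C\lambda^2\iint\Gamma^2=C\|G^*d^{-1}G\|_{\rm HS}^2\le C\|G\|_{\rm HS}^2\le CA.$$

This proves (4.3).

Further, $\sum_j\gamma(t_j)r_j-\lambda\int\gamma Z$ has mean square $\lambda\int\gamma^2v\le CA$. With (D.1), this shows that $U/A-\int\gamma Z/\int\gamma\to0$ in mean square, which gives the variance statement for the ordinary estimator.

Any combination $\sum c_jr_j$ has conditional variance at least $\kappa_*(\sum c_j)^2$. Thus (4.3) implies $E\{V-\sum_j\gamma(t_j)\}^2\le CA$. Since $\mathrm{var}\sum_j\gamma(t_j)\le CA$, we get $V/A\to1$ in mean square. For the capped weights, it follows that $\omega\to1$ in probability and $E(\omega V)/A\to1$. As $\omega\le1$ is independent of $Z$, we also have $\omega U/A-\int\gamma Z/\int\gamma\to0$ in mean square.

For either estimator, the ratio of the true to the model-based asymptotic variance is $s_\lambda^2E(\omega V)\ge\kappa_*E(\omega V)\to\infty$. Hence $\pi_\lambda\to0$.

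*Part (b).* Let $\rho=\|\Sigma^{1/2}W\Sigma^{1/2}-I\|_{\rm op}$, with $\rho=0$ for the empty schedule. Since $x-1-\log x\ge\frac14\min(|x-1|,|x-1|^2)$, we have $E\min(\rho,\rho^2)\le8\mathcal D_N$. Theorem 3 gives $E\rho\to0$.

Put $V^\circ=1'\Sigma^{-1}1$. Its reciprocal is the least conditional variance of $\sum c_jr_j$ subject to $\sum c_j=1$, so $V^\circ\le1/\kappa_*$. Take a finite combination that nearly attains $\kappa_*$, and replace each $Z(s_i)$ by the average of the $r_j$ at visits within $\lambda^{-1/2}$ of $s_i$. The conditional mean squared error of this replacement tends to zero in probability. Therefore $V^\circ\to1/\kappa_*$ in probability.

Because $|V-V^\circ|\le\rho V^\circ$, we obtain $V\to1/\kappa_*$ in mean. So $A\to1/\kappa_*$ and $E(\omega V)=E\min(V,2A)\to1/\kappa_*$. Finally, $1'W\Sigma W1\le(1+\rho)V$, and hence

$$E(\omega^2U^2)\le E(\omega V)+2A\,E\rho\to1/\kappa_*.$$

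Together with $s_\lambda^2\ge\kappa_*$, this gives $s_\lambda^2\to\kappa_*$ and $s_\lambda^2E(\omega V)\to1$. The coverage therefore tends to its nominal level. ∎
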